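\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\oH}{\overline{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\p}{\dot{\partial}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Homogenization of PPDEs with long memory]{A homogenization theorem for uniformly elliptic path-dependent Hamilton--Jacobi--Bellman--Isaacs PDEs with long memory}
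\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a homogenization theorem for Crandall--Lions viscosity solutions to uniformly elliptic path-dependent Hamilton--Jacobi--Bellman--Isaacs PDEs with bounded Lipschitz data. The coefficients depend on the entire diffusively rescaled past and are periodic under constant shifts of it. The solutions converge uniformly if the influence of the past beyond lag \(u\) is \(o(u^{-1/2})\). When the volatility also depends on the macroscopic variables, we require this influence to be integrable. A one-dimensional Isaacs equation shows that \(o(u^{-1/2})\) cannot be replaced by \(O(u^{-1/2})\).
\end{abstract}

\maketitle

\section{Introduction}
Path-dependent partial differential equations (PPDEs) describe stochastic control problems and games whose coefficients have memory. Existence and uniqueness of their viscosity solutions in the sense of Crandall and Lions were established in \cite{CGRR,Zhou} for Hamilton--Jacobi--Bellman (HJB) equations and in \cite{TZ} for Isaacs equations.

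The basic limit theorems for these solutions assume that the coefficients converge. Stability under uniform convergence can be found in \cite{TZ,Zhou}. For HJB equations, Criens \cite{C} showed that convergence on compact sets is enough, even if the Lipschitz constants blow up along the sequence. In finite dimensions one can go much further. In periodic homogenization \cite{E1,E2} the coefficients have no limit, and yet the solutions converge to the solution of an effective equation.

In this paper we prove such a theorem on path space, and we determine how much memory it tolerates. For a path \(\omega \in C([0,T];\bR^d)\), let
\begin{equation}\label{eq: memory}
\m^\e_t(\omega)(u) := \e^{-1}\omega\big((t-\e^2u)^+\big), \quad u \geq 0,
\end{equation}
be its past at time \(t\), read backwards on the diffusive scale \(\e\). We consider the PPDE
\begin{equation}\label{eq: PPDE}
\begin{cases}
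\p v^\e + H\big(t,\omega,\m^\e_t(\omega),\nabla v^\e,\nabla^2v^\e\big) = 0, & \text{on } [0,T)\times C([0,T];\bR^d),\\
v^\e(T,\cdot) = \psi,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq: H}
H(t,\omega,\eta,p,A) := \sup_{f\in F}\inf_{g\in G}\Big\{\la b,p\ra + \tfrac12\tr[\sigma\sigma^*A]\Big\}(f,g,t,\omega,\eta).
\end{equation}
The functions \(b,\sigma\) and \(\psi\) are bounded and Lipschitz for the supremum norm, \(\sigma\sigma^*\) is uniformly elliptic, and \(b\) and \(\sigma\) do not change when a constant in \(\bZ^d\) is added to the past \(\eta\). This includes periodic functions of \(\omega(t)/\e\) as well as functions of the rescaled increments of \(\omega\). For small \(\e\), a small uniform perturbation of \(\omega\) produces any given past on any given bounded window, up to an integer shift. Hence the coefficients converge on compact sets only if they do not depend on \(\eta\), and \cite{C} does not apply.

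Let \(w(u)\) bound the change of the coefficients between two pasts that agree up to lag \(u\). Our main Theorem~\ref{thm: main} shows that \(v^\e\) converges, uniformly on the whole path space, to the solution of an effective PPDE
\begin{equation}\label{eq: effective}
\p v + \oH(t,\omega,\nabla v,\nabla^2v) = 0, \qquad v(T,\cdot)=\psi,
\end{equation}
provided that \(w(u)=o(u^{-1/2})\) and that the macroscopic variables \((t,\omega)\) enter \(H\) only through the drift. If \(w\) is integrable, they may enter the volatility too. No convexity is assumed.

The condition \(o(u^{-1/2})\) is sharp for this class of equations. In Theorem~\ref{thm: sharp} we construct a one-dimensional equation with \(w(u)=O(u^{-1/2})\) for which \(v^\e\) has no pointwise limit. The example is a game, and we make no claim about linear or convex equations at the critical rate. Nor do we claim that integrability of \(w\) is necessary in the second case.

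To the best of our knowledge, this is the first homogenization theorem for fully nonlinear second-order PPDEs whose fast variable is the past itself. Classical proofs solve an ergodic problem on the torus, using compactness, H\"older estimates and the strong maximum principle, see \cite{AB,E2}. Here the state space of the ergodic problem is not locally compact, the noise acts only on the endpoint of the state, and different pasts typically lead to mutually singular laws because they change the volatility.

The exponent \(1/2\) is familiar from uncontrolled chains on a finite alphabet. Johansson, \"Oberg and Pollicott \cite{JOP} proved that variations of order \(o(n^{-1/2})\) imply uniqueness of the \(g\)-measure, and this was extended to \(c\,n^{-1/2}\) with small \(c\) in \cite{BCJO}. Nonuniqueness under slower decay was shown in \cite{BHS,BK}. For a different, game-based failure of homogenization, concerning first-order equations in random media, see \cite{Zil}.

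Let us explain the proof. We run the game from two different pasts. The maximizer plays optimally for the first copy, the minimizer plays optimally for the second, and both copies use the resulting actions. An additional drift keeps the two paths at distance of order \(w\), and Girsanov's theorem removes it at an entropy cost of order \(w^2\) per unit of time. This is a version of the generalized couplings of \cite{HMS,KS}. We apply it on blocks of geometrically growing length, an idea taken from \cite{JOP}, and find that the long-run value of the game does not depend on the past. To pass to the limit without compactness, we compare \(v^\e\) and \(v^{\wt\e}\) on short time intervals by finite-dimensional viscosity arguments, and we combine these estimates with a pathwise form of Doob's inequality.

The results are stated in Section~\ref{sec: results}. Section~\ref{sec: proofs} contains the proof of convergence and Section~\ref{sec: sharp} the counterexample.

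\section{A homogenization result for nonlinear path-dependent PDEs}\label{sec: results}
Fix \(d,r\in\mathbb N\) and \(T>0\). We set \(\Omega:=C([0,T];\bR^d)\) and call the elements of \(\bM:=C(\bR_+;\bR^d)\) \emph{pasts}. We write \(\mathbb S^d\) for the symmetric \(d\times d\) matrices, \(|\cdot|\) for the Euclidean and Frobenius norms, and \(\|y\|_u:=\sup_{s\leq u}|y(s)|\), where \(u=\infty\) is allowed. On \([0,T]\times\Omega\) we use the pseudometric
\[
\dd((t,\omega),(\wt t,\wt\omega)) := |t-\wt t|^{1/2} + \|\omega(\cdot\wedge t)-\wt\omega(\cdot\wedge\wt t)\|_T.
\]
The test functions \(C^{1,2}_p([t,T])\) are recalled in Appendix~\ref{app: test}. For a function \(\sH\colon[0,T]\times\Omega\times\bR^d\times\mathbb S^d\to\bR\), consider
\begin{equation}\label{eq: general}
\p v+\sH(t,\omega,\nabla v,\nabla^2v)=0, \qquad v(T,\cdot)=\psi.
\end{equation}

\begin{definition}[Viscosity Solution]
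A \(\dd\)-continuous function \(v\) with \(v(T,\cdot)=\psi\) is a \emph{viscosity solution} to \eqref{eq: general} if the following holds for all \(t<T\), \(\omega\in\Omega\) and \(\phi\in C^{1,2}_p([t,T])\) with \(\phi(t,\omega)=v(t,\omega)\). The number
\[
\p\phi(t,\omega)+\sH(t,\omega,\nabla\phi(t,\omega),\nabla^2\phi(t,\omega))
\]
is nonnegative if \(v\leq\phi\) on \([t,T]\times\Omega\), and nonpositive if \(v\geq\phi\) on \([t,T]\times\Omega\). By a \emph{solution} we always mean a bounded \(\dd\)-Lipschitz viscosity solution.
\end{definition}

We use the following special case of \cite[Theorem~4.1]{TZ}.

\begin{theorem}[Tang--Zhou]\label{thm: uni}
Let \(\sH\) be continuous, nondecreasing in \(A\) and uniformly Lipschitz in \((p,A)\). Assume that there is a constant \(C\) such that
\[
\sH(t,\omega,p,A)-\sH(t,\wt\omega,p,\wt A)\leq C\big(\beta\|\omega-\wt\omega\|_t^2+\|\omega-\wt\omega\|_t\big)
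\]
whenever \(\beta>0\), \(p=\beta(\omega(t)-\wt\omega(t))\) and
\begin{equation}\label{eq: matrix}
-3\beta\begin{pmatrix}I&0\\0&I\end{pmatrix}\leq\begin{pmatrix}A&0\\0&-\wt A\end{pmatrix}\leq3\beta\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{equation}
Then \eqref{eq: general} has at most one solution.
\end{theorem}

Let \(F\) and \(G\) be nonempty countable sets, and let \(b\) and \(\sigma\) map \(F\times G\times[0,T]\times\Omega\times\bM\) into \(\bR^d\) and \(\bR^{d\times r}\). Coefficients that are continuous on compact metrizable action spaces are covered, as passing to countable dense subsets does not change \eqref{eq: H}.

\begin{condition}\label{cond: basic}
There are a constant \(L\geq1\) and a nonincreasing function \(w\colon\bR_+\to\bR_+\) with \(w(\infty)=0\) such that the following holds for all \((f,g)\in F\times G\).
\begin{enumerate}
\item[\textup{(i)}] \(|b|+|\sigma|\leq L\) and \(\sigma\sigma^*\geq I/L\).
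\item[\textup{(ii)}] \((b,\sigma)(f,g,t,\omega,\eta+k)=(b,\sigma)(f,g,t,\omega,\eta)\) for all \(k\in\bZ^d\).
\item[\textup{(iii)}] For all arguments and all \(u\geq0\),
\begin{align*}
|(b,\sigma)(f,g,t,\omega,\eta)&-(b,\sigma)(f,g,\wt t,\wt\omega,\wt\eta)|\\
&\leq L\,\dd((t,\omega),(\wt t,\wt\omega))+L\|\eta-\wt\eta\|_u+w(u).
\end{align*}
\item[\textup{(iv)}] \(\psi\colon\Omega\to\bR\) is bounded and Lipschitz continuous.
\end{enumerate}
\end{condition}

Under this condition \eqref{eq: PPDE} has a unique solution \(v^\e\), see Lemma~\ref{lem: game}. For fixed \((t,\omega,p,A)\) and \(R>0\), the same is true for the \emph{cell equation}
\begin{equation}\label{eq: cell}
\p u_R(s,y)+H\big(t,\omega,\m^1_s(y),p,A+\nabla^2u_R(s,y)\big)=0,\qquad u_R(R,\cdot)=0,
\end{equation}
in the variables \((s,y)\in[0,R]\times C([0,R];\bR^d)\). It defines the effective Hamiltonian.

\begin{theorem}\label{thm: ergodic}
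Assume that Condition~\ref{cond: basic} holds with \(w(u)=o(u^{-1/2})\). Then
\[
\oH(t,\omega,p,A):=\lim_{R\to\infty}u_R(0,y)/R
\]
exists and is independent of \(y\). The convergence is uniform in \((t,\omega,y)\) and in \(|p|+|A|\leq1\).
\end{theorem}

\begin{condition}\label{cond: memory}
One of the following holds.
\begin{enumerate}
\item[\textup{(a)}] \(w(u)=o(u^{-1/2})\) as \(u\to\infty\), and \(\sigma\) does not depend on \((t,\omega)\).
\item[\textup{(b)}] \(\int_0^\infty w(u)\,du<\infty\).
\end{enumerate}
\end{condition}

Since \(w\) is monotone, (b) implies \(w(u)=o(1/u)\). Thus \(\oH\) is defined in both cases. We can now state the main result.

\begin{theorem}\label{thm: main}
Assume that Conditions~\ref{cond: basic} and \ref{cond: memory} hold. Then \eqref{eq: effective} has a unique solution \(v\), and
\[
\sup_{(t,\omega)\in[0,T]\times\Omega}|v^\e(t,\omega)-v(t,\omega)|\to0\quad\text{as }\e\to0.
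\]
\end{theorem}

The decay in part (a) cannot be relaxed to \(O(u^{-1/2})\).

\begin{theorem}\label{thm: sharp}
Let \(d=r=T=1\) and \(F=G=\mathbb N\). There are \(b\) and \(\sigma\), independent of \((t,\omega)\), and a function \(\psi\) that satisfy Condition~\ref{cond: basic} with \(w(u)=C(1+u)^{-1/2}\), such that, for all small \(\e\),
\[
v^\e(0,\omega)\geq\tfrac1{12}\ \text{ if }\omega(0)\in\e\bZ,\qquad
v^\e(0,\omega)\leq-\tfrac1{12}\ \text{ if }\omega(0)\in\e(\tfrac12+\bZ).
\]
In particular, \(v^\e(0,\omega)\) has no limit when \(\omega(0)\neq0\), and there is no sequence \(\e_n\to0\) along which \(v^{\e_n}\) converges uniformly on compact sets.
\end{theorem}

For HJB equations, Theorem~\ref{thm: main} is an invariance principle for sublinear expectations with memory, as the next example illustrates.

\begin{example}
Let \(d=r=1\), let \(G\) be a singleton, \(F=[1,2]\cap\mathbb Q\), \(b=0\) and
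\[
\sigma(f,\eta):=f\cdot\varsigma\Big(\int_0^\infty k(u)\,\varphi\big(\eta(u)-\eta(u+1)\big)\,du\Big),
\]
where \(\varsigma\colon\bR\to[1,2]\) is Lipschitz, \(\varphi\) is bounded and Lipschitz, and \(|k(u)|\leq C(1+u)^{-\gamma}\). This is an uncertain volatility driven by a power-law average of past returns. For \(\gamma>3/2\), Theorem~\ref{thm: main} applies with \(w(u)=C'(1+u)^{1-\gamma}\). As there is only one player, the construction in Section~\ref{sec: games} shows that \(\oH\) is sublinear. Therefore \(\oH(A)=\frac12(\overline aA^+-\underline aA^-)\) for some \(0<\underline a\leq\overline a\), and \eqref{eq: effective} is the equation of Peng's \(G\)-expectation \cite{Peng}.
\end{example}

\section{Games with Memory and the Proofs of Theorems \ref{thm: ergodic} and \ref{thm: main}}\label{sec: proofs}
We represent the solutions as game values in Section~\ref{sec: games} and prove the coupling estimate in Section~\ref{sec: coupling}. The two theorems follow in Sections~\ref{sec: pf ergodic} and \ref{sec: pf main}.

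\subsection{Game operators and their properties}\label{sec: games}
We discretize the actions in time, as in \cite{FS}. The horizon \(T\) is arbitrary in this subsection. A \emph{system} is a triple \((\mathfrak b,\mathfrak s,\ell)\) of bounded functions on \(F\times G\times[0,T]\times\Omega\), with values in \(\bR^d\), \(\bR^{d\times r}\) and \(\bR\), that are \(\dd\)-continuous uniformly in \((f,g)\), and Lipschitz in \(\omega\) for \(\|\cdot\|_t\) uniformly in \((f,g,t)\). A \emph{play} from \((t,\omega)\) is a solution to
\[
dX_u=\mathfrak b(f_u,g_u,u,X)\,du+\mathfrak s(f_u,g_u,u,X)\,dW_u,\quad u\geq t,\qquad X=\omega\text{ on }[0,t],
\]
where \(W\) is a Brownian motion on some stochastic basis and the actions \((f,g)\) are adapted step processes. We abbreviate \(\ell_u:=\ell(f_u,g_u,u,X)\).

Let \(t\leq s\) and let \(V\colon\Omega\to\bR\) be bounded and Lipschitz for \(\|\cdot\|_s\). The one-step operator on \([t,s]\) maps \(V\) to
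\[
\omega\mapsto\sup_{f\in F}\inf_{g\in G}E\Big[V(X)+\int_t^s\ell_u\,du\Big],
\]
where \(X\) is the play from \((t,\omega)\) with constant actions \((f,g)\). This function is bounded and Lipschitz for \(\|\cdot\|_t\). For a partition \(\pi\) of \([t,s]\), let \(S^\pi_{t,s}\) be the composition of the one-step operators.

Since \(F\) and \(G\) are countable, nearly optimal actions can be selected measurably. Given \(\iota>0\), we get a rule \(f^*\) that chooses \(f\) at each point of \(\pi\) from the path so far, and a rule \(g^*\) that chooses \(g\) from this path and the current \(f\), with the following property. For every play whose actions are constant between the points of \(\pi\), successive conditioning yields
\begin{equation}\label{eq: rules}
S^\pi_{t,s}V(\omega)-E\Big[V(X)+\int_t^s\ell_u\,du\Big]\
\begin{cases}\leq\iota&\text{if \(f\) follows \(f^*\)},\\ \geq-\iota&\text{if \(g\) follows \(g^*\)}.\end{cases}
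\end{equation}
Take a second system, marked by a tilde. Using \(f^*\) along \(X\) and \(\wt g^*\) along \(\wt X\) gives
\begin{equation}\label{eq: compare}
S^\pi_{t,s}V(\omega)-\wt S^\pi_{t,s}\wt V(\wt\omega)\leq\sup E\Big[V(X)-\wt V(\wt X)+\int_t^s(\ell_u-\wt\ell_u)\,du\Big],
\end{equation}
where the supremum runs over all pairs of plays from \((t,\omega)\) and \((t,\wt\omega)\) with the same \((f,g,W)\).

\begin{lemma}\label{lem: game}
As the mesh \(|\pi|\) tends to zero, \(S^\pi_{t,s}V\) converges uniformly on compact sets to a limit \(S_{t,s}V\). The map \((t,\omega)\mapsto S_{t,s}V(\omega)\) is the unique solution to \eqref{eq: general} with horizon \(s\), terminal value \(V\) and
\[
\sH=\sup_f\inf_g\big\{\la\mathfrak b,p\ra+\tfrac12\tr[\mathfrak s\mathfrak s^*A]+\ell\big\}.
\]
The operators \(S_{t,s}\) are monotone, commute with the addition of constants, and satisfy \eqref{eq: compare} and \(S_{t,s}S_{s,u}=S_{t,u}\).
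\end{lemma}

\begin{proof}
Take partitions \(\pi_n\) of \([0,s]\) with \(|\pi_n|\to0\), and let \(V_n(t,\omega)\) be the value for the partition \(\{t\}\cup(\pi_n\cap[t,s])\). By \eqref{eq: compare} and Gronwall's lemma, the functions \(V_n(t,\cdot)\) are uniformly Lipschitz. With \eqref{eq: rules} this gives \(|V_n(t,\omega)-V_n(t',\omega(\cdot\wedge t))|\leq C(t'-t)^{1/2}\) for \(t\leq t'\in\pi_n\). So \(V_n\) is uniformly \(\dd\)-Lipschitz up to an error \(C|\pi_n|^{1/2}\), and a subsequence converges uniformly on compact sets to a bounded \(\dd\)-Lipschitz function \(V_\infty\).

Let \(\phi\) touch \(V_\infty\) from above at \((t,\omega)\), and let \(\pi_n\ni t_n\to t+h\). In the game on \([t,t_n]\) with terminal value \(V_n(t_n,\cdot)\), let the maximizer follow \(f^*\). Let the minimizer answer each \(f\) by a fixed action that is \(\iota\)-optimal in the infimum defining \(\sH(t,\omega,\nabla\phi(t,\omega),\nabla^2\phi(t,\omega))\). The laws of all plays from \((t,\omega)\) are tight. Hence \eqref{eq: rules}, with an error tending to zero as \(n\to\infty\), and It\^o's formula give
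\[
V_\infty(t,\omega)\leq\phi(t,\omega)+h\big(\p\phi+\sH(\cdot,\nabla\phi,\nabla^2\phi)+\iota\big)(t,\omega)+o(h).
\]
This is the subsolution inequality. For the supersolution inequality, use a constant \(f\) and the rule \(g^*\). By the Lipschitz property of the system, Theorem~\ref{thm: uni} applies, so \(V_\infty\) does not depend on the partitions or on the subsequence. The last identity follows by concatenating partitions and using \eqref{eq: compare} and tightness. The other properties are inherited from \(S^\pi\).
\end{proof}

From now on Condition~\ref{cond: basic} is in force, and \(C\) denotes constants that depend only on \(d,r,T,L,w\) and \(\psi\). Let \(S^\e\) be the operators of the system with coefficients \((b,\sigma)(f,g,t,\omega,\m^\e_t(\omega))\) and \(\ell=0\). We call its plays \emph{\(\e\)-plays}. Then \(v^\e(t,\cdot)=S^\e_{t,T}\psi\), and \eqref{eq: compare} shows that, for \(t\leq s\),
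\begin{equation}\label{eq: between}
\inf E[v^\e(s,X)]\leq v^\e(t,\omega)\leq\sup E[v^\e(s,X)]
\end{equation}
over all \(\e\)-plays from \((t,\omega)\). Since the coefficients are bounded, these plays satisfy
\begin{equation}\label{eq: exit}
E\Big[\sup_{u\in[t,t+h]}|X_u-X_t|^4\Big]\leq Ch^2.
\end{equation}

\subsection{A coupling estimate}\label{sec: coupling}
Set \(\ell^{p,A}:=\la b,p\ra+\frac12\tr[\sigma\sigma^*A]\). A \emph{cell system} is the pair \((\sigma,\ell)\) of functions of \((f,g,\eta)\) obtained from \((\sigma,\ell^{p,A})\) by fixing \((t,\omega)\) and \((p,A)\) with \(|p|+|A|\leq1\). For a past \(\eta\) and a path \(y\), define the past
\[
(\eta\oplus_sy)(u):=\begin{cases}y(s-u),&u\leq s,\\ \eta(u-s)+y(0)-\eta(0),&u>s.\end{cases}
\]
Let \(S^\eta\) be the operators of the system with zero drift and \((\mathfrak s,\ell)(f,g,s,y)=(\sigma,\ell)(f,g,\eta\oplus_sy)\). Let \(\mathcal U\) be the set of bounded functions on \(\bM\) that are \(\bZ^d\)-periodic and Lipschitz for \(\|\cdot\|_\infty\). For \(U\in\mathcal U\), put
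\[
\cT_sU(\eta):=S^\eta_{0,s}\big[U(\eta\oplus_s\cdot)\big](\eta(0)).
\]
By \eqref{eq: compare} and Gronwall's lemma, \(\cT_s\) maps \(\mathcal U\) into itself. By Lemma~\ref{lem: game} and time homogeneity, \((\cT_s)_{s\geq0}\) is a semigroup. Moreover, \(u_R(0,y)=\cT_R0(\eta)\) for the constant past \(\eta\equiv y(0)\).

\begin{lemma}\label{lem: coupling}
Take two cell systems, \(\tau,K\geq1\), a Lipschitz function \(\rho\colon[0,\tau]\to(0,\infty)\) with \(-2\rho\leq\rho'\leq0\), and pasts with \(|\eta(0)-\wt\eta(0)|\leq\rho(0)/2\). Call paths \(y,\wt y\) \emph{close up to \(s\)} if they start at \(\eta(0),\wt\eta(0)\) and \(|y-\wt y|\leq\rho\) on \([0,s]\). Assume that
\[
|(\sigma,\ell)(f,g,\eta\oplus_sy)-(\wt\sigma,\wt\ell)(f,g,\wt\eta\oplus_s\wt y)|\leq K\rho(s)
\]
for all \(f,g\), all \(s\leq\tau\) and all paths close up to \(s\). Let \(U,\wt U\in\mathcal U\) and \(M'\leq M:=\sup U-\inf\wt U\). Assume that \(U(\eta\oplus_\tau y)-\wt U(\wt\eta\oplus_\tau\wt y)\leq M'\) for all paths close up to \(\tau\) with \(|y(\tau)-\wt y(\tau)|\leq\rho(\tau)/2\). Then
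\[
\cT_\tau U(\eta)-\wt\cT_\tau\wt U(\wt\eta)\leq(1-q)M'+qM+C_K\tau^{3/2}\rho(0),
\]
where \(q:=\big(1-\exp(-C'_K\tau\rho(0)^2)\big)^{1/2}\), and \(C_K,C_K'\) depend only on \(K\) and \(L\).
\end{lemma}

\begin{proof}
Fix a partition \(\pi\) of \([0,\tau]\), \(\iota>0\) and \(n\geq1\).

\emph{Step 1: Keeping the paths close.} Let \(\varrho(s):=\rho(s)(1-(s\wedge1)/2)\), so that \(|\varrho'|\leq3\varrho\), and let \(\Phi(z):=-\log(1-|z|^2)\). On a Brownian stochastic basis with measure \(P\), solve
\[
dY=\sigma\,dW,\qquad d\wt Y=\wt\sigma\,dW-N\varrho\,D\Phi(Z)\mathbf 1_{\{s<\theta\}}\,ds,\qquad Z:=(\wt Y-Y)/\varrho,
\]
started at \(\eta(0)\) and \(\wt\eta(0)\). Here \(\sigma\) is evaluated at \(\eta\oplus_sY\) and \(\wt\sigma\) at \(\wt\eta\oplus_s\wt Y\), the constant \(N\) is chosen below, and \(\theta:=\tau\wedge\inf\{s\colon\Phi(Z_s)\geq n\}\). Both equations use the same actions: \(f\) follows the rule \(f^*\) of the first game along \(Y\), and \(g\) follows the rule \(\wt g^*\) of the second game along \(\wt Y\). Since \(D\Phi\) is Lipschitz on \(\{\Phi\leq n\}\), a strong solution can be constructed interval by interval.

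Before \(\theta\) the paths are close, and therefore
\[
dZ=\Gamma\,dW-(\varrho'/\varrho)Z\,ds-ND\Phi(Z)\,ds,\qquad|\Gamma|\leq2K.
\]
We have \(D^2\Phi=(2+|z||D\Phi|)I+D\Phi\otimes D\Phi\). So the drift of \(\Phi(Z)\) is at most
\[
-N|D\Phi|^2+3|D\Phi|+2K^2\big(2+|D\Phi|+|D\Phi|^2\big)\leq c_K-|D\Phi|^2
\]
for suitable \(N\) and \(c_K\) depending only on \(K\). As \(|Z_0|\leq1/2\) and \(\tau\geq1\),
\begin{equation}\label{eq: energy}
E[\Phi(Z_\theta)]+E\int_0^\theta|D\Phi(Z_s)|^2ds\leq(c_K+1)\tau.
\end{equation}
In particular, with \(P\)-probability at least \(1-(c_K+1)\tau/n\), the paths are close up to \(\tau\) and \(|Y_\tau-\wt Y_\tau|\leq\rho(\tau)/2\).

\emph{Step 2: Removing the drift.} The process
\[
\vartheta:=-N\varrho\,\wt\sigma^*(\wt\sigma\wt\sigma^*)^{-1}D\Phi(Z)\mathbf 1_{\{s<\theta\}}
\]
is bounded. By Girsanov's theorem, \(W+\int_0^\cdot\vartheta\,ds\) is a Brownian motion under a measure \(\wt P\sim P\), and under \(\wt P\) the process \(\wt Y\) is a play of the second game. By \eqref{eq: energy} and ellipticity, the relative entropy satisfies
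\[
\operatorname{Ent}(P|\wt P)=\tfrac12E\int_0^\tau|\vartheta|^2ds\leq C'_K\tau\rho(0)^2.
\]
The Bretagnolle--Huber inequality \cite{BH} bounds \(q':=\sup_B|P(B)-\wt P(B)|\) by \((1-e^{-\operatorname{Ent}(P|\wt P)})^{1/2}\). Hence \(q'\leq q\).

\emph{Step 3: Comparing the values.} By \eqref{eq: rules}, the difference of the two values for the partition \(\pi\) is at most
\[
E^P\Big[U(\eta\oplus_\tau Y)+\int_0^\tau\ell_s\,ds\Big]-E^{\wt P}\Big[\wt U(\wt\eta\oplus_\tau\wt Y)+\int_0^\tau\wt\ell_s\,ds\Big]+2\iota.
\]
Split each measure into the common part \(P\wedge\wt P\), which has mass \(1-q'\), and a remainder. By Step 1, the common part contributes at most \((1-q')M'+K\tau\rho(0)+O(1/n)\). The remainders contribute at most \(q'(M+2L^2\tau)\). Now use \(M'\leq M\) and \(q'\leq q\leq(C_K'\tau)^{1/2}\rho(0)\), and let \(n\to\infty\), \(\iota\to0\) and \(|\pi|\to0\).
\end{proof}

\subsection{Proof of Theorem \ref{thm: ergodic}}\label{sec: pf ergodic}
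The game values are positively homogeneous in \((p,A)\), so it suffices to consider cell systems. Set
\[
U_R:=\cT_R0,\qquad\mathcal O(R):=\sup U_R-\inf U_R.
\]
The semigroup is nonexpansive and \(|U_s|\leq Cs\). Thus \(\mathcal O\) is \(C\)-Lipschitz with \(\mathcal O(0)=0\).

\begin{lemma}\label{lem: osc}
If \(w(u)=o(u^{-1/2})\), then \(\mathcal O(R)/R\to0\) uniformly over all cell systems. If \(w\) is integrable, then \(\mathcal O\leq C\).
\end{lemma}

\begin{proof}
\emph{Step 1: A regular majorant.} Put
\[
\rho(t):=(1+t)^{-2}\Big(w(0)+\sqrt d+2\int_0^t(1+u)w(u/2)\,du\Big).
\]
Since \(w\) is nonincreasing, \(\rho(t)\geq w(t/2)\). Hence \(\rho'=2(w(t/2)-\rho)/(1+t)\in[-2\rho,0]\). As \((1+t)^2\rho(t)\) is nondecreasing, \(\rho(t/2)\leq4\rho(t)\). Moreover, \(\rho\) is \(o(t^{-1/2})\), or integrable, whenever \(w\) is.

\emph{Step 2: The block inequality.} Let \(\cA_t\) be the set of pairs \((\eta,\wt\eta)\) with
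\[
|\eta(u)-\wt\eta(u)|\leq\rho(t-u)\ \text{ for }u\leq t,\qquad|\eta(0)-\wt\eta(0)|\leq\rho(t)/2.
\]
By Condition~\ref{cond: basic}(iii) with \(u=t/2\), the first requirement alone implies that the coefficients at \(\eta\) and \(\wt\eta\) differ by at most \(K\rho(t)\), with \(K=K(L)\). So Lemma~\ref{lem: coupling} applies to pairs in \(\cA_t\) with the radius \(\rho(t+\cdot)\), and the terminal pairs in that lemma belong to \(\cA_{t+\tau}\).

Take integers \(0=t_0<t_1<\dots<t_n\leq R\) and set
\[
\tau_k:=t_{k+1}-t_k,\qquad q_k:=\big(1-e^{-C_K'\tau_k\rho(t_k)^2}\big)^{1/2}<1,\qquad e_k:=C_K\tau_k^{3/2}\rho(t_k).
\]
Write \(\mathcal O_k:=\mathcal O(R-t_k)\) and
\[
D_k:=\mathcal O_k-\sup\big\{U_{R-t_k}(\eta)-U_{R-t_k}(\wt\eta)\colon(\eta,\wt\eta)\in\cA_{t_k}\big\}\geq0.
\]
As \(\rho(0)\geq\sqrt d\), every pair lies in \(\cA_0\) after an integer shift of one past. Therefore \(D_0=0\). Lemma~\ref{lem: coupling} gives
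\[
\mathcal O_k-D_k\leq\mathcal O_{k+1}-(1-q_k)D_{k+1}+e_k.
\]
Multiply by \(a_k:=\prod_{j<k}(1-q_j)\) and sum. The terms \(a_kD_k\) telescope, and we obtain
\begin{equation}\label{eq: block}
\sum_{k<n}a_k\big(\mathcal O(R-t_k)-\mathcal O(R-t_{k+1})\big)\leq\sum_{k<n}a_ke_k.
\end{equation}

\emph{Step 3: Sublinear growth.} Sum \eqref{eq: block} over \(R=t_n,\dots,N\). For each \(k\) there remain \(\tau_k\) values of \(\mathcal O\) at points within \(t_n\) of \(N\), minus \(\tau_k\) values at points in \([0,t_n]\). Their total is at least \(\tau_k(\mathcal O(N)-Ct_n)\). Consequently,
\[
\frac{\mathcal O(N)}N\leq\frac{Ct_n}N+\frac{\sum_{k<n}a_ke_k}{\sum_{k<n}a_k\tau_k}.
\]
Choose \(\tau_k=2^k\). Since \(\rho(t)=o(t^{-1/2})\), we have \(e_k/\tau_k\to0\) and \(q_k\to0\). The latter implies \(a_k\tau_k\to\infty\), so the last fraction tends to zero as \(n\to\infty\). It does not depend on the cell system. Letting \(N\to\infty\) and then \(n\to\infty\) proves the first claim.

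\emph{Step 4: Boundedness.} If \(w\) is integrable, choose \(\tau_k=1\) and \(n=R\in\mathbb N\). Then \(\sum_k(e_k+q_k)<\infty\), and hence \(a_\infty:=\lim_ka_k>0\). Summation by parts turns \eqref{eq: block} into
\[
\mathcal O(R)\leq C+\sum_{k=1}^{R-1}(a_{k-1}-a_k)\mathcal O(R-k)\leq C+(1-a_\infty)\max_{j=0,\dots,R-1}\mathcal O(j).
\]
By induction \(\mathcal O\leq C/a_\infty\) on the integers, which suffices.
\end{proof}

The map \(R\mapsto\sup U_R\) is subadditive and \(R\mapsto\inf U_R\) is superadditive. By Fekete's lemma and Lemma~\ref{lem: osc}, they have the same growth rate \(\oH\), and \(\inf U_R\leq R\oH\leq\sup U_R\). Therefore
\begin{equation}\label{eq: rate}
\sup_{\eta\in\bM}|U_R(\eta)-R\oH|\leq\mathcal O(R),
\end{equation}
which proves Theorem~\ref{thm: ergodic}.\qed

\subsection{Proof of Theorem \ref{thm: main}}\label{sec: pf main}
We now assume Condition~\ref{cond: memory} as well, and start with the structure of \(\oH\).

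\begin{lemma}\label{lem: structure}
The function \(\oH\) is uniformly Lipschitz in \((p,A)\), and
\begin{align}
\oH(t,\omega,p,A)-\oH(t,\omega,p,\wt A)&\leq-\tr[\wt A-A]/(2L)\qquad\text{if }A\leq\wt A,\label{eq: elliptic}\\
|\oH(t,\omega,p,A)-\oH(\wt t,\wt\omega,p,A)|&\leq C(|p|+|A|)\,\dd((t,\omega),(\wt t,\wt\omega)).\label{eq: Lip H}
\end{align}
\end{lemma}

\begin{proof}
For two cell systems with the same \(\sigma\), \eqref{eq: compare} gives \(U_R-\wt U_R\leq R\sup(\ell-\wt\ell)\). By homogeneity, this proves everything except \eqref{eq: Lip H} in case (b).

In that case, let \(\delta:=\dd((t,\omega),(\wt t,\wt\omega))\), which we may assume to be positive, and take the two corresponding cell systems with the same \((p,A)\). Let \(M_R\) be the supremum of \(U_R(\eta)-\wt U_R(\wt\eta)\) over all pairs with \(\|\eta-\wt\eta\|_\infty\leq\delta\) and \(|\eta(0)-\wt\eta(0)|\leq\delta/2\). By Lemma~\ref{lem: osc}, \(\sup U_R-\inf\wt U_R\leq M_R+C\). Lemma~\ref{lem: coupling} with \(\tau=1\) and \(\rho\equiv\delta\) has \(q\leq C\delta\), and so it yields \(M_{R+1}\leq M_R+C\delta\). Thus \(M_R\leq C\delta R\) for \(R\in\mathbb N\), and \eqref{eq: Lip H} follows.
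\end{proof}

We also need an estimate that goes back to \cite{IL}. Assume \eqref{eq: matrix}. Then \(A\leq\wt A\), and testing with the vector \((\xi+\zeta,\xi)\) gives
\[
2\la A\xi,\zeta\ra\leq\la(\wt A-A)\xi,\xi\ra+6\beta|\zeta|^2.
\]
Taking \(\zeta=A\xi/(6\beta)\) and summing over an orthonormal basis, we get \(|A|^2\leq6\beta\tr[\wt A-A]\). By symmetry the same bound holds for \(|\wt A|^2\). By Young's inequality,
\begin{equation}\label{eq: IL}
\mu(|A|+|\wt A|)-\tr[\wt A-A]/(2L)\leq C\beta\mu^2,\qquad\mu\geq0.
\end{equation}
Together with Lemma~\ref{lem: structure}, this shows that \(\oH\) satisfies the assumptions of Theorem~\ref{thm: uni}. Hence \eqref{eq: effective} has at most one solution.

The next lemma takes the place of the perturbed test functions of \cite{E1}. It needs no corrector.

\begin{lemma}\label{lem: consistent}
Fix \((p,A)\). As \(\e\to0\), uniformly in \(t\leq s\), \(\omega\) and \(V\),
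\[
S^\e_{t,s}V(\omega)\leq\sup E\Big[V(X)+\int_t^s\big(\oH(u,X,p,A)-\ell^{p,A}_u\big)du\Big]+o(1).
\]
Here the supremum is over all \(\e\)-plays from \((t,\omega)\), and \(\ell^{p,A}_u\) is evaluated at \((f_u,g_u,u,X,\m^\e_u(X))\). The reverse inequality holds with an infimum.
\end{lemma}

\begin{proof}
Let \(Z^\e_{t,s}(\omega)\) be the value of the game with the dynamics of \(S^\e\), running reward \(\ell^{p,A}-\oH(\cdot,p,A)\) and terminal value zero. This is a system by \eqref{eq: Lip H}. In view of \eqref{eq: compare}, it suffices to show that \(Z^\e\to0\) uniformly. We may assume \(|p|+|A|\leq1\).

Fix \(R\) and first let \(s=t+\e^2R\). With \(\eta:=\m^\e_t(\omega)\) and \(Y_u:=X_{t+\e^2u}/\e\), we have \(\m^\e_{t+\e^2u}(X)=\eta\oplus_uY\). So \(Y\) is a play of a system on \([0,R]\) with drift \(\e b\) and volatility \(\sigma\), both evaluated at \((t+\e^2u,X,\eta\oplus_uY)\). The \(L^2\)-norm of \(\dd((t+\e^2u,X),(t,\omega))\) is at most \(C_R\e\). By Gronwall's lemma, \(Y\) is within \(C_R\e\), in \(L^2\) and in the supremum norm, of the play of the cell system at \((t,\omega)\) with the same actions and noise. Now \eqref{eq: compare}, \eqref{eq: Lip H} and \eqref{eq: rate} give
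\[
|Z^\e_{t,t+\e^2R}(\omega)|\leq\e^2|U_R(\eta)-R\oH(t,\omega,p,A)|+C_R\e^3\leq\e^2\big(\mathcal O^*(R)+C_R\e\big),
\]
where \(\mathcal O^*\) is the supremum of \(\mathcal O\) over all cell systems. Cut a general interval into such blocks and a shorter remainder. As the game operators compose and are nonexpansive,
\[
|Z^\e_{t,s}|\leq T\big(\mathcal O^*(R)+C_R\e\big)/R+C\e^2R.
\]
Let \(\e\to0\) and then \(R\to\infty\), using Lemma~\ref{lem: osc}.
\end{proof}

We next compare two solutions on a short interval, on which the macroscopic path is frozen. Path freezing has been used in \cite{BLT,ETZ}, and relaxed limits are due to \cite{BP}. Let \(\Delta\in(0,1]\), \(\delta:=\Delta^{1/4}\) and \(t\in[0,T-\Delta]\). A path \(\gamma\) is an \emph{extension of \(\omega\) to \((s,x)\)} if
\[
\gamma=\omega\text{ on }[0,t],\qquad|\gamma-\omega(t)|\leq\delta\text{ on }[t,t+s],\qquad\gamma(t+s)-\omega(t)=x.
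\]

\begin{lemma}\label{lem: step}
Let \(\e_n,\wt\e_n\to0\), \(\mu\geq\delta\) and \(\|\omega_n-\wt\omega_n\|_t\leq\mu\). Let \(Q(z)=c+\la p_0,z\ra+\frac\beta2|z|^2\) be nonnegative, with \(\beta>0\). Assume that
\[
v^{\e_n}(t+\Delta,\gamma)-v^{\wt\e_n}(t+\Delta,\wt\gamma)\leq Q(x-\wt x)+o(1),
\]
uniformly over \(x,\wt x\) and all extensions \(\gamma\) of \(\omega_n\) to \((\Delta,x)\) and \(\wt\gamma\) of \(\wt\omega_n\) to \((\Delta,\wt x)\). Then, with \(\varkappa(\Delta):=\exp(-\Delta^{-1/4}/\sqrt d)\),
\[
\limsup_{n\to\infty}\big(v^{\e_n}(t,\omega_n)-v^{\wt\e_n}(t,\wt\omega_n)\big)\leq c+C\Delta\big(\beta\mu^2+\mu|p_0|\big)+C\varkappa(\Delta).
\]
\end{lemma}

\begin{proof}
For \(s\in(0,\Delta]\) and \(|x|\leq\delta\), let \(u_n(s,x)\) be the supremum of \(v^{\e_n}(t+s,\gamma)\) over all extensions of \(\omega_n\) to \((s,x)\). Define \(\wt u_n\) from \(v^{\wt\e_n}\) and \(\wt\omega_n\) with an infimum. These functions are bounded by \(\|\psi\|:=\sup|\psi|\).

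We pass to a subsequence along which the upper limit in the claim is a limit, and along which \(\oH(t,\omega_n,\cdot)\to\sH\) and \(\oH(t,\wt\omega_n,\cdot)\to\wt\sH\) locally uniformly. Every sequence of functions on a separable metric space has a \(\Gamma\)-convergent subsequence \cite[Theorem~8.5]{DM}. So we may also assume that \(-u_n\) and \(\wt u_n\) \(\Gamma\)-converge to \(-u\) and \(\wt u\). For \(u\) this means that \(\limsup u_n(s_n,x_n)\leq u(s,x)\) whenever \((s_n,x_n)\to(s,x)\), and that \(u_n(s_n,x_n)\to u(s,x)\) along one such sequence, called a recovery sequence. The functions \(u\) and \(-\wt u\) are upper semicontinuous.

\emph{Step 1: Viscosity inequalities.} We claim that, on \((0,\Delta)\times\{|x|<\delta\}\),
\begin{equation}\label{eq: finite}
\begin{split}
\partial_su+\sH(Du,D^2u)+C\delta(|Du|+|D^2u|)&\geq0,\\
\partial_s\wt u+\wt\sH(D\wt u,D^2\wt u)-C\delta(|D\wt u|+|D^2\wt u|)&\leq0.
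\end{split}
\end{equation}
Let \(\phi\) be smooth, bounded with bounded derivatives, and touch \(u\) locally from above at \((s,x)\). Then \(u_n\leq\phi+o(1)\) on a compact neighborhood of \((s,x)\). Choose extensions \(\gamma_n\) of \(\omega_n\) to points \((s_n,x_n)\to(s,x)\) with \(v^{\e_n}(t+s_n,\gamma_n)\to u(s,x)\). For small \(h\), apply Lemma~\ref{lem: consistent} at \(\gamma_n\) on \([t+s_n,t+s_n+h]\), with \(V=v^{\e_n}(t+s_n+h,\cdot)\) and \((p,A)=(D\phi,D^2\phi)(s,x)\).

By \eqref{eq: exit}, outside an event of probability \(O(h^2)\) the play is an extension of \(\omega_n\) to a point of that neighborhood. In this case
\[
V(X)\leq\phi\big(s_n+h,X_{t+s_n+h}-\omega_n(t)\big)+o(1),
\]
and \(\oH(\cdot,X,p,A)\leq\oH(t,\omega_n,p,A)+C\delta(|p|+|A|)\) on the interval by \eqref{eq: Lip H}. In It\^o's formula for \(\phi\), the space derivatives cancel \(\int\ell^{p,A}\) up to \(o(h)\). Letting \(n\to\infty\), we get
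\[
0\leq h\big(\partial_s\phi(s,x)+\sH(p,A)+C\delta(|p|+|A|)\big)+o(h).
\]
This proves the first inequality. The second is symmetric.

\emph{Step 2: The terminal time.} Let \(|x|,|\wt x|<\delta\). By \eqref{eq: between} and \eqref{eq: exit}, a recovery sequence at \((\Delta,x)\) satisfies \(u_n(s_n,x_n)\leq\sup_{|y-x|\leq\iota}u_n(\Delta,y)+o(1)\) for each small \(\iota>0\). The analogous lower bound holds for \(\wt u_n\). The hypothesis now gives \(u(\Delta,x)-\wt u(\Delta,\wt x)\leq Q(x-\wt x)\).

\emph{Step 3: Doubling the variables.} Put
\[
B(s,x):=4\|\psi\|\,\varkappa(\Delta)\,e^{C_1(\Delta-s)/\Delta}\sum_{i=1}^d\cosh\big(x_i/\sqrt\Delta\big).
\]
Then \(B\geq2\|\psi\|\) for \(|x|=\delta\), and \(|DB|+|D^2B|\leq2B/\Delta\). The operators in \eqref{eq: finite} are \(C\)-Lipschitz. So \(u-B\) and \(\wt u+B\) still satisfy \eqref{eq: finite} for a suitable constant \(C_1\). For \(N,\iota>0\), consider
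\[
(u-B)(s,x)-(\wt u+B)(s,\wt x)-Q(x-\wt x)-N(\Delta-s)-\iota/s.
\]
Suppose its supremum is positive. By Step 2 and the choice of \(B\), it is attained at a point with \(0<s<\Delta\) and \(|x|,|\wt x|<\delta\). We apply the parabolic theorem on sums \cite[Theorem~8.3]{CIL} after reversing time. Its one-sided bound on time derivatives follows from \eqref{eq: finite}. We obtain a limiting superjet \((c_1,p,A)\) of \(u-B\) and a limiting subjet \((c_2,p,\wt A)\) of \(\wt u+B\) such that \(c_1-c_2\leq-N\), \(p=p_0+\beta(x-\wt x)\) and \eqref{eq: matrix} holds. By \eqref{eq: finite}, Lemma~\ref{lem: structure} and \eqref{eq: IL},
\[
N\leq C\mu\big(|p|+|A|+|\wt A|\big)-\tr[\wt A-A]/(2L)\leq C_2\big(\beta\mu^2+\mu|p_0|\big).
\]
This is impossible for \(N:=2C_2(\beta\mu^2+\mu|p_0|)\). For this \(N\), letting \(\iota\to0\) shows that
\[
u(s,x)-\wt u(s,\wt x)\leq Q(x-\wt x)+N\Delta+B(s,x)+B(s,\wt x).
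\]
Finally, by \eqref{eq: between} and \eqref{eq: exit}, the upper limit in the claim is at most
\[
\sup_{|x|,|\wt x|\leq\iota}\big(u(s,x)-\wt u(s,\wt x)\big)+Cs^2/\iota^4,\qquad0<\iota<\delta.
\]
Let \(s\to0\) and then \(\iota\to0\), and note that \(B(0,0)\leq C\varkappa(\Delta)\).
\end{proof}

We combine these estimates using
\[
\Psi(m,z):=(m-|z|)^2+|z|^2,\qquad m\geq0,\ z\in\bR^d,
\]
a function of the kind used in pathwise proofs of Doob's inequality \cite{ABPST}. It satisfies \(\Psi\geq m^2/2\) and \(\Psi(m\vee|z|,z)\leq\Psi(m,z)\). If \(|z|\leq m\), then \(\Psi(m,z)\leq m^2\) and, by concavity of \(-|\cdot|\), there is a vector \(p\) with \(|p|\leq6m\) and
\begin{equation}\label{eq: Psi}
\Psi(m,z+y)\leq\Psi(m,z)+\la p,y\ra+2|y|^2,\qquad y\in\bR^d.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
\emph{Step 1: Backward induction.} Fix \(\alpha>0\) and \(N\in\mathbb N\) with \(\Delta:=T/N\leq1\). Let \(t_i:=i\Delta\) and \(\alpha_i:=\alpha(1+C_3\Delta)^{N-i}\), with \(C_3\) chosen below. Call \((\omega,\wt\omega,m)\) \emph{\(i\)-admissible} if
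\[
m\geq\delta\vee|\omega(t_i)-\wt\omega(t_i)|,\qquad\|\omega-\wt\omega\|_{t_i}\leq m+2\delta.
\]
Taking the supremum over these triples, define
\[
c_i:=\limsup_{\e,\wt\e\to0}\ \sup\Big[v^\e(t_i,\omega)-v^{\wt\e}(t_i,\wt\omega)-\alpha_i\Psi\big(m,\omega(t_i)-\wt\omega(t_i)\big)\Big]^+.
\]
Since \(\psi\) is Lipschitz, \(c_N\leq\sup_m(Cm-\alpha m^2/2)\leq C/\alpha\). We claim that
\begin{equation}\label{eq: induction}
c_i\leq c_{i+1}+C\varkappa(\Delta).
\end{equation}

Assume \(c_i>0\), and take \(\e_n,\wt\e_n\) and \((\omega_n,\wt\omega_n,m_n)\) that realize \(c_i\). As \(\Psi\geq m^2/2\), the sequence \((m_n)\) is bounded. So we may assume that \(m_n\to m\geq\delta\) and \(z_n:=\omega_n(t_i)-\wt\omega_n(t_i)\to z\). Let \(\gamma,\wt\gamma\) be extensions as in Lemma~\ref{lem: step} with \(t=t_i\). Then \((\gamma,\wt\gamma,m_n\vee|z_n+x-\wt x|)\) is \((i+1)\)-admissible. By \eqref{eq: Psi} and the properties preceding it, the hypothesis of that lemma holds with \(\mu=4m\) and
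\[
Q(y)=c_{i+1}+\alpha_{i+1}\big(\Psi(m,z)+\la p,y\ra+2|y|^2\big)\geq0.
\]
Therefore
\[
c_i+\alpha_i\Psi(m,z)\leq c_{i+1}+\alpha_{i+1}\big(\Psi(m,z)+C\Delta m^2\big)+C\varkappa(\Delta).
\]
Since \(m^2\leq2\Psi(m,z)\), this gives \eqref{eq: induction} for a constant \(C_3\) independent of \(\alpha\) and \(N\).

\emph{Step 2: Uniform convergence.} We have shown that \(c_i\leq C/\alpha+CN\varkappa(\Delta)\), and \(\alpha_i\leq C\alpha\). The choice \(m=\delta+\|\omega-\wt\omega\|_{t_i}\) gives, uniformly in \(\omega\) and \(\wt\omega\),
\[
v^\e(t_i,\omega)-v^{\wt\e}(t_i,\wt\omega)\leq C/\alpha+CN\varkappa(\Delta)+C\alpha\big(\delta^2+\|\omega-\wt\omega\|_{t_i}^2\big)+o(1).
\]
By \eqref{eq: compare} and \eqref{eq: exit}, this extends to \(t\in[t_{i-1},t_i]\) with an additional error \(C\alpha\Delta\). Letting \(N\to\infty\), we find that
\[
\limsup_{\e,\wt\e\to0}\ \sup_{t,\omega,\wt\omega}\Big[v^\e(t,\omega)-v^{\wt\e}(t,\wt\omega)-C\alpha\|\omega-\wt\omega\|_t^2\Big]\leq C/\alpha.
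\]
Taking \(\omega=\wt\omega\) and \(\alpha\to\infty\) shows that \(v^\e\) converges uniformly to a bounded function \(v\). Optimizing over \(\alpha\) gives \(|v(t,\omega)-v(t,\wt\omega)|\leq C\|\omega-\wt\omega\|_t\). By \eqref{eq: between} and \eqref{eq: exit}, it follows that \(v\) is \(\dd\)-Lipschitz.

\emph{Step 3: Identifying the limit.} Let \(\phi\in C^{1,2}_p([t,T])\) touch \(v\) from above at \((t,\omega)\), and put \((p,A):=(\nabla\phi,\nabla^2\phi)(t,\omega)\). Apply Lemma~\ref{lem: consistent} on \([t,t+h]\) to \(V=v^\e(t+h,\cdot)\leq\phi(t+h,\cdot)+o(1)\). Uniformly in \(\e\) and in the play, It\^o's formula gives
\begin{multline*}
E\Big[\phi(t+h,X)+\int_t^{t+h}\big(\oH(u,X,p,A)-\ell^{p,A}_u\big)du\Big]\\
=\phi(t,\omega)+h\big(\p\phi(t,\omega)+\oH(t,\omega,p,A)\big)+o(h).
\end{multline*}
Letting \(\e\to0\) and then \(h\to0\) shows that \(\p\phi(t,\omega)+\oH(t,\omega,p,A)\geq0\). The other inequality is symmetric. So \(v\) solves \eqref{eq: effective}. Uniqueness was shown after \eqref{eq: IL}.
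\end{proof}

\section{A Game that Never Forgets and the Proof of Theorem \ref{thm: sharp}}\label{sec: sharp}
In the game below both players name a positive integer, and the drift favors the one who names the smaller number. A referee then helps one of them by an amount of order \(1/(f+g)\). To decide whom to help, the referee inspects a stretch of the past of length of order \((f+g)^2\). This relation between strength and memory gives \(w(u)=O(u^{-1/2})\).

\emph{Step 1: Two families of pasts.} Let \(c(x):=\cos(2\pi x)\) and \(\chi:=-c/(2\pi^2)\), so that \(\chi''=2c\). For \(y\in C([0,\tau];\bR)\), let \(\xi^1=\xi^1(y)\) and \(\xi^2=\xi^2(y)\) be the unique solutions to
\[
\xi^1_t=N_t+\int_0^t\frac{ds}{1\vee\xi^1_s},\qquad\xi^2_t=-N_t+\int_0^t\frac{ds}{1\vee\xi^2_s},
\]
where \(N_t:=\chi(y(t))-\chi(y(0))-\int_0^tc(y(s))\,ds\). With \(\kappa:=1/200\) and \(f,g\in\mathbb N=\{1,2,\dots\}\), define
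\begin{align*}
\mathcal E^1_f&:=\big\{\m^1_\tau(y)\colon\tau\geq0,\ y(0)\in\bZ,\ \kappa\xi^1_\tau(y)\leq f+1\big\},\\
\mathcal E^2_g&:=\big\{\m^1_\tau(y)\colon\tau\geq0,\ y(0)\in\tfrac12+\bZ,\ \kappa\xi^2_\tau(y)\leq g+1\big\}.
\end{align*}
These sets are nonempty and invariant under integer shifts. On \(\bM\), let
\[
D(\eta,\zeta):=\inf_{u\geq0}\big(\|\eta-\zeta\|_u+(1+u)^{-1/2}\big).
\]
This is a metric. For the triangle inequality, use the smaller of the two values of \(u\). We claim that, with \(\Lambda:=6000\),
\begin{equation}\label{eq: separation}
D(\eta,\zeta)\geq\theta:=\frac1{\Lambda(f+g)},\qquad\eta\in\mathcal E^1_f,\ \zeta\in\mathcal E^2_g.
\end{equation}

Suppose not. Then \(\|\eta-\zeta\|_u<\theta\) for some \(u>\theta^{-2}-1\). Shift the two underlying paths so that they end at time zero, that is, let \(y(t):=\eta(-t)\) and \(z(t):=\zeta(-t)\) for \(t\leq0\). Extend \(\xi^1=\xi^1(y)\) and \(\xi^2=\xi^2(z)\) by zero before their respective starting times. There \(c(y)=1\) and \(c(z)=-1\), respectively. Hence the equations
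\[
\big(\xi^1-\chi(y)\big)'=\frac1{1\vee\xi^1}-c(y),\qquad\big(\xi^2+\chi(z)\big)'=\frac1{1\vee\xi^2}+c(z)
\]
hold on all of \((-\infty,0]\). Each of the two differentiated functions starts above \(-1/2\) and has a nonnegative derivative whenever it is negative. So their sum \(\Xi\) is at least \(-1\). Moreover \(\xi^1\wedge\xi^2\leq(\Xi+1)/2\leq1\vee\Xi\), and therefore
\[
\Xi'\geq\frac1{1\vee\Xi}-2\pi\theta\quad\text{on }[-u,0].
\]
Thus \(\Xi'\geq2\pi\theta\) as long as \(\Xi\leq1/(4\pi\theta)\). It follows that
\[
\Xi(0)\geq\min\Big\{\frac1{4\pi\theta},\,2\pi\theta u-1\Big\}=\frac1{4\pi\theta}>401(f+g).
\]
But \(\Xi(0)\leq(f+g+2)/\kappa+1\leq401(f+g)\). This proves \eqref{eq: separation}.

\emph{Step 2: The coefficients.} The referee is the function
\[
J(f,g,\eta):=\Big(\frac1{f+g}-\Lambda D(\eta,\mathcal E^1_f)\Big)^+-\Big(\frac1{f+g}-\Lambda D(\eta,\mathcal E^2_g)\Big)^+.
\]
It is periodic, \(2\Lambda\)-Lipschitz for \(D\), and \(|J|\leq1/2\). By \eqref{eq: separation}, it equals \(1/(f+g)\) on \(\mathcal E^1_f\) and \(-1/(f+g)\) on \(\mathcal E^2_g\). Set
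\[
b:=c(\eta(0))^2\Big(\frac{g-f}{f+g}+2J\Big),\qquad\sigma:=\big(1-c(\eta(0))J\big)^{1/2},
\]
and let \(\psi(\omega)\) be the projection of \(\omega(1)-\omega(0)\) onto \([-2000,2000]\). Then \(|b|\leq2\), \(\sigma^2\in[\frac12,\frac32]\), and Condition~\ref{cond: basic} holds with \(w(u)=C(1+u)^{-1/2}\).

\emph{Step 3: The strategy of the maximizer.} Fix \(\e\leq1\) and \(\omega(0)\in\e\bZ\). For an \(\e\)-play from \((0,\omega)\), put \(Y_u:=X_{\e^2u}/\e\) for \(u\leq R:=\e^{-2}\). Then \(dY=\e b\,du+\sigma\,dW\), with coefficients evaluated at \(\m^1_u(Y)\). Write \(\xi:=\xi^1(Y)\), \(c:=c(Y)\) and \(\chi':=\chi'(Y)\). By It\^o's formula,
\[
d\xi=\Big(-c^2J+\e\chi'b+\frac1{1\vee\xi}\Big)du+\chi'\sigma\,dW.
\]
Let \(\varphi_u:=E[(\xi_u^+)^2]\). Using \(|\chi'|\leq1/\pi\) and \(2\e\xi^+\leq1+\e^2(\xi^+)^2\), we get
\begin{equation}\label{eq: Lyapunov}
\varphi_u+E\int_0^u2\xi^+c^2J\,ds\leq4u+\e^2\int_0^u\varphi_s\,ds.
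\end{equation}

Take a partition \(\pi\) of \([0,R]\). At its points, let the maximizer choose \(f=1+\lfloor\kappa\xi^+\rfloor\). The minimizer may act arbitrarily. Let \(e_u:=\kappa|\xi_u-\xi_{u'}|\), where \(u'\) is the last point of \(\pi\) before \(u\). On \(\{e_u\leq1\}\) the current past lies in \(\mathcal E^1_f\). Hence \(J=1/(f+g)>0\), and
\begin{equation}\label{eq: gain}
b+2\kappa\xi^+c^2J=c^2\Big(1+\frac{2(1+\kappa\xi^+-f)}{f+g}\Big)\geq c^2-e_u.
\end{equation}
We have \(|\xi|\leq1+2R\), and \(\sup_uE[e_u]\to0\) as \(|\pi|\to0\), uniformly in the actions of the minimizer. So both \(e_u\) and the event \(\{e_u>1\}\) contribute only \(o(1)\) to the expectations below, as \(|\pi|\to0\) with \(\e\) fixed.

Gronwall's lemma and \eqref{eq: Lyapunov} give \(\varphi\leq11R\) for fine partitions. Using \eqref{eq: Lyapunov} again, \(E\int_0^R2\xi^+c^2J\,ds\leq15R\). Next, It\^o's formula for \(\chi(2Y)/4\) shows that \(|E\int_0^R\sigma^2(2c^2-1)\,ds|\leq C/\e\). Since \(\sigma^2\in[\frac12,\frac32]\), this implies \(E\int_0^Rc^2ds\geq R/6-C/\e\). With \eqref{eq: gain} we obtain
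\[
E[X_1-X_0]=\frac1RE\int_0^Rb\,ds\geq\frac16-15\kappa-C\e-o(1)=\frac{11}{120}-C\e-o(1).
\]
Since \(E|X_1-X_0|^2\leq11\), replacing \(X_1-X_0\) by \(\psi(X)\) costs at most \(11/2000<1/120\). Let the minimizer follow \(g^*\). Then \eqref{eq: rules} and Lemma~\ref{lem: game} show that \(v^\e(0,\omega)\geq1/12\) for small \(\e\).

\emph{Step 4: The strategy of the minimizer.} If \(\omega(0)\in\e(\frac12+\bZ)\), let \(\xi:=\xi^2(Y)\) and let the minimizer choose \(g=1+\lfloor\kappa\xi^+\rfloor\). The estimates of Step 3 hold with \((f,g,J,b)\) replaced by \((g,f,-J,-b)\). Letting the maximizer follow \(f^*\) gives \(v^\e(0,\omega)\leq-1/12\).

If \(\omega(0)\neq0\), both cases occur for arbitrarily small \(\e\), so \(v^\e(0,\omega)\) has no limit. Finally, the values of \(v^\e(0,\cdot)\) at the constant paths \(0\) and \(\e/2\) differ by at least \(1/6\). This rules out uniform convergence on compact sets along any sequence \(\e_n\to0\).\qed

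\appendix
\section{The set of test functions}\label{app: test}
We follow \cite[Definition~2.2]{TZ}. A function \(\phi\colon[t,T]\times\Omega\to\bR\) belongs to \(C^{1,2}_p([t,T])\) if there are functions \(\p\phi\), \(\nabla\phi\) and \(\nabla^2\phi\), with values in \(\bR\), \(\bR^d\) and \(\mathbb S^d\), such that the following holds. All four functions are \(\dd\)-continuous and grow at most polynomially in the supremum norm of the path, and
\begin{align*}
\phi(s,X)=\phi(t,X)&+\int_t^s\p\phi(u,X)\,du+\int_t^s\la\nabla\phi(u,X),dX_u\ra\\
&+\frac12\int_t^s\tr\big[\nabla^2\phi(u,X)\,d[X,X]_u\big],\qquad s\in[t,T],
\end{align*}
for every continuous adapted process \(X\) that is a semimartingale on \([t,T]\). The three derivatives are uniquely determined by \(\phi\).

\end{document}
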